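# Minimax Regret of Multinomial Logistic Bandits with Click Feedback via Point–Hyperplane Incidences

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for (multinomial) logistic bandits carry a burn-in term $\kappa$ that is exponential in the norm bound $S$. We study the true dependence on $S$ in fixed dimension $d$, on arbitrary finite arm sets, when one outcome (a click) is rewarded and the other $K$ outcomes cannot be told apart. Up to logarithms, the minimax regret is $\sqrt T+\min\{T,N(1/S)\}$ for a purely geometric function $N$.

For ordered outcomes, $N(\gamma)$ is the largest number of points in the unit ball such that each lies on a hyperplane at distance at least $\gamma$ from all the others. We prove that this number is $\gamma^{-(d+1)/2+o(1)}$ in every dimension. To our knowledge, this was known only for $d\le2$. The burn-in is therefore $S^{(d-1)/2}$ with two outcomes and $S^{(d+1)/2}$ with three or more ordered outcomes. For unordered outcomes and $d=2$, it is $S^{1/2}$, $S^{3/2}$ and $S^2$ for $K=1$, $K=2$ and $K\ge3$. The same theorem shows that single-index bandits with an unknown Lipschitz link have minimax regret $T^{(d+3)/(d+5)+o(1)}$.

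| Model | Source | Regret | Matching lower bound? |
|---|---|---|---|
| Any $K$, outcome observed | Lee et al. (2024a) | $S\sqrt T+S^{3/2}\kappa$ | no |
| $K=1$ | Lee et al. (2024b) | $\sqrt T+\kappa$ | no |
| Any $d,K$ | **Theorem 2** | $\sqrt T+N_{d,K}(1/S)$ | yes |
| $K=1$ | **Corollary 1** | $\sqrt T+S^{(d-1)/2}$ | yes |
| Ordinal, $K\ge2$ | **Corollary 1** | $\sqrt T+S^{(d+1)/2}$ | yes |
| $d=K=2$ | **Corollary 1** | $\sqrt T+S^{3/2}$ | yes |
| $K>d$ | **Corollary 1** | $\sqrt T+S^{d}$ | yes |

*Table 1: Worst-case regret for the click reward with $d,K$ fixed. All bounds are capped at $T$. Logarithmic and $S^{o(1)}$ factors are omitted.*

## 1 INTRODUCTION

In a multinomial logistic (MNL) bandit, each action produces one of $K+1$ outcomes with softmax probabilities (Amani and Thrampoulidis, 2021). In the usual advertising example, one outcome is a click and the rest are different ways of declining.

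Lee et al. (2024a) drew attention to the role of the parameter norm $S$, especially when $S$ exceeds the dimension. Their regret-to-confidence-set conversion lowered the powers of $S$ in the regret. For binary outcomes, Lee et al. (2024b) removed these powers. Both bounds retain an additive inverse curvature $\kappa=e^{\Omega(S)}$, so for large $S$ they say nothing until $T$ is exponentially large. The MNL algorithms also need to see which outcome occurred, although a platform often records only the click.

We ask how long learning really takes when only the reward is seen. The answer is governed by the *minimal distance problem*, which arose in work on Heilbronn's triangle problem (Cohen et al., 2025).

**Contributions.** Our main result solves the minimal distance problem for points and hyperplanes in every dimension, at the level of exponents (Theorem 1). The planar upper bound is due to Cohen et al. (2025) and the planar construction to Pohoata (2026). Our upper bound also covers rays in the plane, which unordered outcomes require.

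We then characterize the minimax regret for every $d$ and $K$ by an isolation number (Theorem 2). Together, the two theorems give Table 1.

For unordered outcomes with $d\ge3$ and $2\le K\le d$, we do not determine the exponent of $S$. We show that it lies between $\max\{(d+1)/2,\ (1-2^{-K})d-2\}$ and $d$.

**Outline.** Section 2 defines the model. Section 3 proves the incidence theorem, and Section 4 proves the regret bounds. Section 5 treats unknown links.

**Notations.** The integers $d,K\ge1$ are fixed, and constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on them. These symbols hide no logarithms. We write $\mathcal B^d$ for the Euclidean unit ball and $\mathrm e(s)=\exp(2\pi i s)$.

## 2 PROBLEM SETTING

The learner is given a finite arm set $\mathcal X\subset\mathcal B^d$, a bound $S\ge1$ and a horizon $T\ge2$. In round $t$ it plays $x_t\in\mathcal X$ and observes only a click indicator with mean $f_\star(x_t)$.

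**Assumption 1.** The function $f_\star$ belongs to the class $\mathcal F$ of functions
$$f(x)=\Big(1+\sum_{j=1}^K e^{\ell_j(x)}\Big)^{-1},\qquad \ell_j(x)=\theta_j\cdot x+b_j,\qquad \|\theta_j\|,|b_j|\le S .$$

This is the MNL model with a constant feature, with logits measured relative to the click. The case $K=1$ is the logistic bandit. For $K\ge2$, the *ordinal* model also requires $\theta_1,\dots,\theta_K$ to be collinear, as for the responses "too low", "click" and "too high" (Anderson, 1984).

The regret is $\sum_{t\le T}(\max_{\mathcal X}f_\star-f_\star(x_t))$. Let $R^\star(S,T)$ be its minimax expectation, with the worst case taken over both $\mathcal X$ and $f_\star$.

**Definition 1.** The *isolation number* $N_{d,K}(\gamma)$ is the largest $n$ for which there are $x_k,v_{k1},\dots,v_{kK}\in\mathcal B^d$, $k\le n$, such that
$$\max_j\ v_{kj}\cdot(x_i-x_k)\ge\gamma\qquad\text{for all }i\ne k.$$
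For $K\ge2$, define $N_d^{\rm ord}(\gamma)$ in the same way, with $v_{k1},\dots,v_{kK}$ collinear for each $k$.

In the ordinal case it is best to use two opposite unit vectors. So $N_d^{\rm ord}(\gamma)$ is the largest number of points in $\mathcal B^d$ that each lie on a hyperplane $\gamma$-far from the others.

Covering $\mathcal B^d$ by balls of radius $1/L$ and dilating gives, for either quantity,
$$N(\gamma)\lesssim L^dN(L\gamma)\qquad(L\ge1).\tag{1}$$

## 3 SHARP INCIDENCE BOUND

**Overview and Main Theorem.** Points on a sphere, with their tangent hyperplanes, give $N^{\rm ord}_d(\gamma)\gtrsim\gamma^{-(d-1)/2}$. Packing gives $N^{\rm ord}_d(\gamma)\lesssim\gamma^{-d}$. For $d\ge2$, neither is the truth.

**Theorem 1 (Minimal Distance Problem).** As $\gamma\to0$,

- (a) $N_d^{\rm ord}(\gamma)=\gamma^{-(d+1)/2+o(1)}$ for every $d\ge1$;
- (b) $N_{2,2}(\gamma)=\gamma^{-3/2+o(1)}$.

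The following elementary cases are proved in Appendix B.1.

**Proposition 1.** For $\gamma\le1$, we have $N_{d,1}(\gamma)\asymp\gamma^{-(d-1)/2}$, and $N_{d,K}(\gamma)\asymp\gamma^{-d}$ if $K>d$. In general, $\gamma^{-(1-2^{-K})d+2}\lesssim N_{d,K}(\gamma)\lesssim\gamma^{-d}$.

**Proof Sketch of Theorem 1.** Following Cohen et al. (2025), we rescale pieces of an extremal configuration and compare incidence counts across scales. This needs many incidences at a coarse scale and a small Fourier error at every finer scale.

We encode the configuration by a Lipschitz function of two variables and zoom in at a point where it is differentiable. There, positions and slopes are nearly independent, which supplies the coarse incidences. A bootstrap controls the Fourier error. The matching construction uses totally real number fields.

### 3.1 Complete Proof of Theorem 1

The case $d=1$ is packing, so let $d\ge2$. Represent a point on a hyperplane by $\omega=(y,z,\xi)\in\mathbb R^{d-1}\times\mathbb R\times\mathbb R^{d-1}$, where $(y,z)$ is the point and $\xi$ is the slope. The vertical displacement of the point of $\omega'$ from the hyperplane of $\omega$ is
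$$r(\omega',\omega)=z'-z-\xi\cdot(y'-y).$$

**The Construction.** We extend the trace-zero construction of Pohoata (2026). Let $\mathcal O\subset\mathbb R$ be the ring of integers of a totally real field of degree $q$. Such fields exist for arbitrarily large $q$.

Take all $y\in\mathcal O^{d-1}$ whose coordinates have all conjugates bounded by $M$ in absolute value. Take all $b\in\mathcal O$ with trace zero and all conjugates bounded by $M^2$. By lattice point counting, there are at least $c_qM^{q(d-1)+2(q-1)}$ pairs $(y,b)$. Set $\omega=(y,\ y\cdot y+b,\ 2y)$. Then
$$r(\omega',\omega)=(y'-y)\cdot(y'-y)+b'-b .$$

If $y'\ne y$, this algebraic integer has positive trace. If $y'=y$, it equals $b'-b$. So it is nonzero for distinct pairs. Its norm has absolute value at least one and its conjugates are $O(M^2)$, whence $|r|\ge c_qM^{-2(q-1)}$.

Divide $y$ by $M$ and $z$ by $M^2$. Points and slopes become bounded, and all the distances are at least $c_qM^{-2q}$. Thus $N_d^{\rm ord}(\gamma)\ge c_q\gamma^{-(d+1)/2+1/q}$. Letting $q\to\infty$ proves both lower bounds, since $N_{2,2}\ge N_2^{\rm ord}$.

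**Boxes and Rescaling.** Let $\Omega=[0,1)^{2d-1}$. Call a finite set *$\gamma$-free* if $|r(\omega',\omega)|\ge\gamma$ for all distinct members. For part (b), where $d=2$, require this only when $y'\ge y$. Let $F(\gamma)$ be the largest size of a $\gamma$-free subset of $\Omega$. In both cases, packing gives $F(\gamma)\lesssim\gamma^{-d}$.

For $u,v\ge0$, a *$(u,v)$-box* is a set of the form
$$y\in y_0+[0,\gamma^u)^{d-1},\qquad \xi\in\xi_0+[0,\gamma^v)^{d-1},\qquad z-\xi_0\cdot y\in c_0+[0,\gamma^{u+v}).$$
It is a *cell* if $y_0,\xi_0,c_0$ lie on the grids of spacings $\gamma^u,\gamma^v,\gamma^{u+v}$. The $(u,v)$-cells partition the space. Two facts follow from the definition.

- **(B1)** Let $u'\ge u$ and $v'\ge v$. A $(u',v')$-box meets $O(1)$ of the $(u,v)$-cells. A $(u,v)$-box meets $O(\gamma^{-d(u'-u+v'-v)})$ of the $(u',v')$-cells.
- **(B2)** The map $\omega\mapsto\big(\frac{y-y_0}{\gamma^u},\frac{z-\xi_0\cdot y-c_0}{\gamma^{u+v}},\frac{\xi-\xi_0}{\gamma^v}\big)$ sends a $(u,v)$-box onto $\Omega$. It divides $r$ by $\gamma^{u+v}$ and preserves the order of $y$. The preimage of an $(s,t)$-box is a $(u+s,v+t)$-box.

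It suffices to bound $F$. For (a), group the hyperplanes by the largest coordinate of their normal, and use that coordinate as $z$. For (b), the cone $\{w:v_{k1}\cdot w\le0,\ v_{k2}\cdot w\le0\}$ contains a ray. Its translate to $x_k$ is $\gamma$-far from the other points. Group these rays by quadrant, and rotate each group so that its rays point right with slope at most one in absolute value. In either case we obtain $O(1)$ bounded $\gamma$-free sets. Each splits into $O(1)$ cells of type $(0,0)$.

Let $a=\limsup_{\gamma\to0}\log F(\gamma)/\log(1/\gamma)$. Suppose, for a contradiction, that $2a\ge d+1+2\varepsilon$ for some $\varepsilon\in(0,1)$.

**Lemma 1.** There are a sequence $\gamma\to0$, $\gamma$-free sets $Y\subset\Omega$, and a function $h$ on $[0,\infty)^2$ with the following properties.

1. The set $Y$ meets $\gamma^{-h(u,v)+o(1)}$ of the $(u,v)$-cells. Each holds at most a fraction $\gamma^{h(u,v)-o(1)}$ of $Y$. Both estimates are uniform for bounded $u,v$.
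2. The function $h$ is nondecreasing and $d$-Lipschitz in each variable, and $h(0,0)=0$.
3. We have $h(u,v)\ge a(u+v)$ whenever $u+v\le1$.

*Proof.* Start with $\gamma$-free sets $X$ of size $\gamma^{-a+o(1)}$, and enumerate the rational pairs $(u,v)$. For each of the first $m$ pairs, record the dyadic size of the part of $X$ in the cell of $\omega$. This divides $X$ into $O(\log(1/\gamma))^m$ classes. Let $Y$ be the largest class, with $m\to\infty$ so slowly that $|Y|=\gamma^{o(1)}|X|$.

Along a diagonal subsequence, the recorded sizes are $\gamma^{h(u,v)+o(1)}|X|$. This gives item 1 at rational points. Fact (B1) gives item 2 there, and extends both items to all $(u,v)$.

By item 1, some cell holds $\gamma^{h(u,v)-a+o(1)}$ members of $Y$. By (B2), it holds at most $F(\gamma^{1-u-v})\le\gamma^{-a(1-u-v)-o(1)}$. This gives item 3. ∎

**Choosing Where to Zoom.** For a base point $(u,v)$, put $\tau=1-u-v$ and define
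$$H(s,t)=h(u+s,v+t)-h(u,v),$$
$$E(t)=H(t,0)+H(0,t)-(d+1)t,\qquad I(t)=H(t,0)+H(0,t)-H(t,t).$$
The function $E$ will measure Fourier decay, and $I$ will measure the shortage of incidences.

**Lemma 2.** There is a base point with $\tau\ge1/2$ at which $h$ is differentiable and
$$H(t,t)\ge(d+1+\varepsilon)t\ \ \text{ on }[0,\tfrac14],\qquad E(t)\ge\varepsilon t\ \ \text{ on }[\tfrac14,\tau].$$

*Proof.* Fix a small $\delta>0$. For $c\in[0,\delta]$ and $s\in[0,0.4]$, let
$$g_c(s)=h(c+s,s)-(d+1+\varepsilon)s.$$
Lemma 1 gives $g_c(0)\le d\delta$ and $g_c(s)\ge\varepsilon s$. Hence every level in $(d\delta,2d\delta)$ is attained for the last time at some $s\le2d\delta/\varepsilon$. At such a point, $g_c\ge g_c(s)$ on $[s,0.4]$.

The pairs $(c,s)\in[0,\delta]\times[0,2d\delta/\varepsilon]$ with this last property form a closed set. Each section with $c$ fixed has positive length, because its image under the Lipschitz map $g_c$ contains an interval. By the theorems of Fubini and Rademacher, $h$ is differentiable at $(u,v)=(c+s,s)$ for one such pair. The first inequality holds there.

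For small $\delta$ we have $u+v\le\varepsilon/(8d)$. On $[\frac14,\tau]$, Lemma 1 then gives
$$E(t)\ge2at-2h(u,v)-(d+1)t\ge2\varepsilon t-\varepsilon/4\ge\varepsilon t.\qquad∎$$

Fix this base point and a number $t\in(0,\frac14]$. By Lemma 1, there are $\gamma^{-h(u,v)+o(1)}$ occupied $(u,v)$-cells with at least half the average mass. By (B1) and Markov's inequality, one of them meets at most $\gamma^{-H(t,0)-o(1)}$ occupied $(u+t,v)$-cells and at most $\gamma^{-H(0,t)-o(1)}$ occupied $(u,v+t)$-cells.

Rescale the part of $Y$ in this cell by (B2), and let $\nu$ be the uniform measure on the image. Then:

- The support of $\nu$ is $\gamma^\tau$-free.
- Every $(s,s')$-cell has mass at most $\gamma^{H(s,s')-o(1)}$, uniformly for $s,s'\le1$.
- At most $\gamma^{-H(t,0)-o(1)}$ of the $(t,0)$-cells are occupied, and at most $\gamma^{-H(0,t)-o(1)}$ of the $(0,t)$-cells.

Fix a smooth $\psi\ge0$ that equals one on $[-2d,2d]$ and vanishes outside $(-3d,3d)$. For $A,B\subset\Omega$, define
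$$\Phi(\lambda)=\int_{\omega'\in A}\int_{\omega\in B}\mathrm e(\lambda r)\,d\nu\,d\nu,$$
$$D_{A,B}(w)=\frac1w\int_{\omega'\in A}\int_{\omega\in B}\psi(r/w)\,d\nu\,d\nu=\int\widehat\psi(w\lambda)\Phi(\lambda)\,d\lambda .$$
Write $D=D_{\Omega,\Omega}$, and from now on let $w=\gamma^t$.

**Lower Bounding the Coarse Count.**

**Lemma 3.** $D(w)\ge\gamma^{I(t)+o(1)}$.

*Proof.* Let $P$ range over occupied $(t,0)$-cells and $Q$ over occupied $(0,t)$-cells. If $P$ meets $Q$, the triangle inequality through a common element gives $|r|\le2dw$ on $P\times Q$.

Call a cell *heavy* if its mass is at least the average for its type divided by $\log(1/\gamma)$. Heavy cells of each type carry mass $1-o(1)$. The set $P\cap Q$ is covered by $O(1/w)$ of the $(t,t)$-cells, so $\nu(P\cap Q)\le w^{-1}\gamma^{H(t,t)-o(1)}$. For heavy $P$ and $Q$, it follows that
$$\nu(P)\nu(Q)\ge\gamma^{H(t,0)+H(0,t)+o(1)}\ge w\,\gamma^{I(t)+o(1)}\,\nu(P\cap Q).\tag{2}$$
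Sum over the heavy pairs that meet. ∎

**Upper Bounding the Fourier Error.**

**Lemma 4.** Let $\rho=\gamma^s$ and $0\le s'\le\min\{s,1\}$. Uniformly in $A,B,s,s'$,
$$\int_{1/(4\rho)\le|\lambda|\le1/(2\rho)}|\Phi(\lambda)|\,d\lambda\le\gamma^{E(s')/2-(s-s')(d+1)/2-o(1)}.$$

*Proof.* Let $(y_0,z_0)$ be the corner of the $(s,0)$-cell of $\omega'$. Let $(\xi_0,c_0)$ be the parameters of the $(0,s)$-cell of $\omega$. All these coordinates lie in $\rho\mathbb Z$. Put $r_0=z_0-\xi_0\cdot y_0-c_0$. Then
$$r-r_0=(z'-z_0)-(\xi-\xi_0)\cdot y'-\xi_0\cdot(y'-y_0)-(z-\xi\cdot y-c_0).$$
This is $\rho$ times a sum of $2d$ products of a bounded function of $\omega'$ and a bounded function of $\omega$.

Expand $\mathrm e(\lambda(r-r_0))$ in its power series. Since $|\lambda\rho|\le1/2$, this gives a sum of such products whose coefficients are dominated by a fixed summable sequence. It therefore suffices to treat
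$$\sum_{y_0,\xi_0}U_\lambda(y_0)V_\lambda(\xi_0)\,\mathrm e(-\lambda\,\xi_0\cdot y_0),$$
$$U_\lambda(y_0)=\sum_{z_0}\alpha(y_0,z_0)\mathrm e(\lambda z_0),\qquad V_\lambda(\xi_0)=\sum_{c_0}\beta(\xi_0,c_0)\mathrm e(-\lambda c_0).$$
Here $\alpha$ and $\beta$ do not depend on $\lambda$ and are bounded in modulus by the cell masses.

The large sieve (Montgomery and Vaughan, 1973) states that the matrix $(\mathrm e(j\zeta_l))_{0\le j<n,\,l}$ has squared operator norm at most $n+1/\delta$ when the $\zeta_l$ are $\delta$-separated modulo one. Apply it in each of the $d-1$ coordinates, with $\zeta_l=-\lambda\rho^2l$ for $0\le l<1/\rho$ and with $\delta=\rho/4$. The sum is then $O(\rho^{-(d-1)/2}\|U_\lambda\|_2\|V_\lambda\|_2)$.

Parseval's identity gives
$$\int_{|\lambda|\le1/(2\rho)}\|U_\lambda\|_2^2\,d\lambda=\rho^{-1}\sum|\alpha|^2\le\rho^{-1}\max|\alpha|,$$
and likewise for $V$. By Cauchy–Schwarz, the integral in the lemma is $O(\rho^{-(d+1)/2}(\max|\alpha|\max|\beta|)^{1/2})$. By (B1), the two maxima are at most $\gamma^{H(s',0)-o(1)}$ and $\gamma^{H(0,s')-o(1)}$. ∎

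**Bootstrapping the Decay.** Sum Lemma 4 over dyadic $\rho\le1$, with $s'=\min\{s,t\}$. The rapid decay of $\widehat\psi$ absorbs the terms with $s>t$, and the range $|\lambda|\le1/4$ contributes $O(1)$. Since $E(0)=0$,
$$D(w)\le\gamma^{\frac12\min_{s\le t}E(s)-o(1)}.$$
Comparison with Lemma 3 gives $I(t)\ge\frac12\min_{s\le t}E(s)$. This inequality concerns only $h$, so it holds for every $t\le1/4$. By Lemma 2,
$$E(t)=I(t)+H(t,t)-(d+1)t\ge\tfrac12\min_{s\le t}E(s)+\varepsilon t .$$
The minimum of $E$ on $[0,\frac14]$ is thus at least half of itself, so it is nonnegative. Using Lemma 2 again,
$$E(s)\ge\varepsilon s\qquad\text{for all }s\in[0,\tau].\tag{3}$$

Let $w_0=\gamma^\tau/(3d)$. The difference $|\widehat\psi(w\lambda)-\widehat\psi(w_0\lambda)|$ is $O(\min\{1,w|\lambda|\})$ and decays rapidly beyond $1/w_0$. Lemma 4 with $s'=\min\{s,\tau\}$, together with (3), gives
$$|D_{A,B}(w)-D_{A,B}(w_0)|\le\gamma^{-o(1)}\sum_{\rho\le1\text{ dyadic}}\min\{1,w/\rho\}\,\rho^{\varepsilon/2}\le\gamma^{\varepsilon t/2-o(1)}.\tag{4}$$

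**Concluding Part (a).** By differentiability, $I(t)/t\to0$ as $t\to0$. Fix $t$ with $I(t)\le\varepsilon t/8$. Lemma 3 and (4) give $D(w_0)\ge\gamma^{\varepsilon t/8+o(1)}$.

On the other hand, freeness means that only the pairs $\omega'=\omega$ contribute to $D(w_0)$. So $D(w_0)=1/(nw_0)$, where $n$ is the size of the support of $\nu$. Occupied cells have mass at least $1/n$, so (3) gives
$$n^{-2}\le\gamma^{H(\tau,0)+H(0,\tau)-o(1)}\le\gamma^{(d+1)\tau-o(1)}.$$
Hence $D(w_0)\le\gamma^{(d-1)\tau/2-o(1)}\le\gamma^{1/4-o(1)}$, a contradiction.

**Concluding Part (b).** At the base point, $\partial_uh+\partial_vh\ge3+\varepsilon$ and $\partial_vh\le2$. So $\partial_uh\ge1+\varepsilon$. Put $\sigma=\varepsilon t/8$. By differentiability, we can fix $t$ so small that
$$I(t)\le\sigma\qquad\text{and}\qquad H(\sigma,t)-\sigma>H(0,t).$$

Let $Q$ be a heavy $(0,t)$-cell. Its part above any $y$-interval of length $2\gamma^\sigma$ is covered by $O(\gamma^{-\sigma})$ of the $(\sigma,t)$-cells. That part therefore has mass $o(\nu(Q))$.

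Let $y_Q$ be the lower quartile of $y$ in $Q$. For every $\vartheta\in[y_Q,y_Q+\gamma^\sigma]$, at least a quarter of the mass of $Q$ has $y\le\vartheta$, and at least half has $y>\vartheta+w$. In particular, $\vartheta\in[0,1]$.

Discard each $Q$ that has more than a tenth of its mass in non-heavy $(t,0)$-cells. This removes mass $o(1)$. By averaging, some $\vartheta$ lies in $[y_Q,y_Q+\gamma^\sigma]$ for a family of remaining cells $Q$ of total mass at least $\gamma^\sigma/2$.

Set $A=\{y>\vartheta\}$ and $B=\{y\le\vartheta\}$. For each $Q$ in the family, the heavy cells $P\subset A$ cover at least $0.4\,\nu(Q)$ of its mass. Summing (2) over these pairs gives
$$D_{A,B}(w)\ge\gamma^{I(t)+\sigma+o(1)}\ge\gamma^{\varepsilon t/4+o(1)}.$$
Freeness gives $D_{A,B}(w_0)=0$. This contradicts (4) and proves Theorem 1. ∎

## 4 MINIMAX REGRET

### 4.1 `Median-Cert` and Its Regret

Let $N$ denote $N_{d,K}$ in the general model and $N_d^{\rm ord}$ in the ordinal model.

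**Theorem 2 (Minimax Regret).** There is $C=C(d,K)$ such that, for all $S\ge1$ and $T\ge2$,
$$\frac{\sqrt T+\min\{T,N(1/S)\}}{\log^dT}\ \lesssim\ R^\star(S,T)\ \lesssim\ \big(\sqrt T+\min\{T,N(1/S)\}\big)\log^C(ST).$$

Theorem 1 and Proposition 1 now give the exponents.

**Corollary 1.** We have $R^\star(S,T)=(\sqrt T+\min\{T,S^{p}\})(ST)^{o(1)}$, where

- $p=(d-1)/2$ if $K=1$;
- $p=(d+1)/2$ in the ordinal model;
- $p=3/2$ in the general model with $d=K=2$;
- $p=d$ in the general model with $K>d$.

To describe the algorithm, let $\Lambda=C_0\log(ST)$ for a large constant $C_0(d,K)$, and let $L=\Lambda^{d+2}$. Gridding the parameters gives a subset $\mathcal V_0$ of the model that approximates every member within $T^{-2}$ uniformly and satisfies $\log|\mathcal V_0|\le\Lambda$.

Given $g:\mathcal X\to(0,1)$ with maximum $M$, and a level $\Delta$, define
$$\mathcal X_\Delta=\{x:g(x)\ge M-2\Delta\},\qquad \epsilon_\Delta=\begin{cases}\Delta/100&\text{if }\Delta\ge M/4\ \ (\textit{coarse}),\\ \Delta/(4L)&\text{otherwise}\ \ (\textit{fine}).\end{cases}$$
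Call $f\in\mathcal V_0$ a *violator* if $f>g+\Delta$ somewhere on $\mathcal X_\Delta$. A *certificate* is a subset of $\mathcal X_\Delta$ that contains, for every violator $f$, an arm with $|f-g|>\epsilon_\Delta$. The set $\mathcal X_\Delta$ itself is one.

A *run* is a block of pulls of one arm $x$. After $n$ pulls with $s$ clicks, the run raises an *alarm* if $|s-ng(x)|>\sqrt{ng(x)\Lambda}+\Lambda$.

> **Algorithm 1: `Median-Cert`.** Start with $\mathcal V=\mathcal V_0$ and repeat the following phase.
>
> 1. Let $g$ be the pointwise median of $\mathcal V$.
> 2. For $\Delta=1,\frac12,\frac14,\dots$ with $\Delta\ge T^{-1/2}$, take a smallest certificate. Give each of its arms a run of length $n_\Delta=\lceil100\Lambda(M+\Delta)/\epsilon_\Delta^2\rceil$.
> 3. Give a maximizer of $g$ a run lasting for all remaining rounds.
>
> An alarm at arm $x$ ends the phase at once. Keep only those $f\in\mathcal V$ for which $f(x)-g(x)$ has the same strict sign as $s-ng(x)$. If none remain, play arbitrarily.

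**Comparison to Prior Arts.** The bounds of Amani and Thrampoulidis (2021), Zhang and Sugiyama (2023) and Lee et al. (2024a,b) involve $\kappa$. So does the curvature-adaptive bound of Boudart et al. (2025). Our upper bound remains valid when outcomes are observed. For the click reward on a fixed arm set, it therefore replaces $\kappa$ by at most $S^d$, using less feedback.

Those works cover changing arm sets or general rewards, and they depend polynomially on $d$. Our results concern fixed $d$ and $K$. For $K\ge2$, our lower bounds use the fact that only clicks are observed.

### 4.2 Proof Sketch of Theorem 2

An alarm halves $\mathcal V$, so there are only logarithmically many phases. At a coarse level, violators that evade one another's witnesses form an isolated family. About $N(1/S)$ arms then suffice, and each costs logarithmic regret. At a fine level, an arm may cost $\sqrt T$, but only polylogarithmically many arms are needed. This is why the two terms add.

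### 4.3 Complete Proof of Theorem 2

**Lemma 5.** Suppose a directed graph on $m$ vertices has a loop at every vertex, and any $n+1$ vertices contain an arc between two distinct ones. Then some set of at most $2n\log m+1$ vertices has an arc to every vertex.

*Proof.* By Turán's theorem, any $m'$ vertices span at least $m'^2/(2n)$ arcs, loops included. So one of them reaches a fraction $1/(2n)$ of them. Select it, delete the vertices it reaches, and repeat. ∎

The next lemma is proved in Appendix B.2.

**Lemma 6.** Let $1/T\le\Delta\le c<1$. Suppose $f_1,\dots,f_n\in\mathcal F$ and $x_1,\dots,x_n\in\mathcal B^d$ satisfy $f_k(x_k)\ge c+\Delta$, and $|f_k(x_i)-c|\le\Delta/L$ for $i\ne k$. Then $n\le\Lambda^{O(1)}$.

**Bounding the Certificates.** Split $\mathcal X_\Delta$ into $O(\Delta/\epsilon_\Delta)$ buckets. In each, $g$ lies in $[c,c+\epsilon_\Delta]$, where $c$ is its minimum on the bucket.

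Fix a bucket. Choose a witness $x_f$ in it for each violator $f$ that has one. Draw an arc $f\to f'$ if $|f'(x_f)-g(x_f)|>\epsilon_\Delta$. All loops are present. A family with no other arcs satisfies
$$f_k(x_k)>c+\Delta,\qquad|f_k(x_i)-c|\le2\epsilon_\Delta\quad(i\ne k).$$

At a fine level, $c>2\Delta$, so Lemma 6 bounds the size of the family by $\Lambda^{O(1)}$.

At a coarse level, $c\le4\Delta$, so $f_k(x_k)/f_k(x_i)\ge5/4.02>e^{1/5}$. Some logit of $f_k$ must therefore be at least $1/5$ larger at $x_i$ than at $x_k$. After dividing the slopes by $S$, Definition 1 and (1) bound the size of the family by $N(1/(5S))\lesssim N(1/S)$.

Apply Lemma 5 in each bucket. Coarse certificates have size $O(\Lambda N(1/S))$, and fine certificates have size $\Lambda^{O(1)}$.

**Upper Bounding the Regret.** Replacing $f_\star$ by its approximation in $\mathcal V_0$ changes the law of the interaction by at most $1/T$ in total variation. It thus changes the expected regret by $O(1)$, and we may assume $f_\star\in\mathcal V_0$.

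By Bernstein's inequality and a union bound, with probability at least $1-1/T$ every prefix of every run satisfies
$$|s-nf_\star(x)|\le\sqrt{nf_\star(x)\Lambda}+\Lambda .$$
We work on this event.

An upward alarm forces $f_\star(x)>g(x)$. A downward alarm requires $ng(x)>\Lambda$. Since $y-\sqrt{y\Lambda}$ is increasing for $y\ge\Lambda$, it forces $f_\star(x)<g(x)$. So every alarm keeps $f_\star$ and removes at least half of $\mathcal V$. There are $O(\Lambda)$ phases.

After $n$ pulls without an alarm, the two deviation bounds combine to give
$$n|f_\star(x)-g(x)|\le4\sqrt{nM\Lambda}+5\Lambda.\tag{5}$$
Here we used $\sqrt{nf_\star\Lambda}\le\sqrt{ng\Lambda}+\frac12n|f_\star-g|+\frac12\Lambda$. With $n=n_\Delta$, (5) gives $|f_\star(x)-g(x)|<\epsilon_\Delta$. Completing level $\Delta$ therefore shows that $f_\star\le g+\Delta$ on $\mathcal X_\Delta$.

It follows that $\max f_\star\le M+\Delta$ once level $\Delta$ is complete. To see this, fix an arm $x$ and take the smallest completed level $\Delta'$ with $x\in\mathcal X_{\Delta'}$. Then $f_\star(x)\le g(x)+\Delta'$, and either $\Delta'=\Delta$ or $g(x)<M-\Delta'$.

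A pull at level $\Delta$ thus has regret at most $4\Delta+|f_\star(x)-g(x)|$. Apply (5) to all but the last pull of a run. The run costs
$$O\big(n_\Delta\Delta+\sqrt{n_\Delta M\Lambda}+\Lambda\big).$$
This is $O(\Lambda)$ at coarse levels and $O(\Lambda L^2\sqrt T)$ at fine levels. Likewise, Step 3 costs $O(\sqrt{T\Lambda}+\Lambda)$. Summing over arms, levels and phases gives $\Lambda^{O(1)}(N(1/S)+\sqrt T)$. The regret is also at most $T$.

**Lower Bounding the Regret.** Let $\gamma=\log(16(K+1)T)/S$ and $n=N(\gamma)$. By (1), $n\gtrsim N(1/S)/\log^dT$. Use the points of Definition 1 as arms, and let $f_k$ have logits $Sv_{kj}\cdot(x-x_k)$. Then
$$f_k(x_k)=\frac1{K+1},\qquad f_k(x_i)\le\frac1{16(K+1)T}\quad(i\ne k).$$

Feed any algorithm zero rewards for $m=\min\{T,\lfloor n/2\rfloor\}$ rounds. Some arm $x_k$ is avoided with probability at least $1/2$. Under $f_k$, the algorithm avoids $x_k$ and sees no click in these rounds with probability at least $15/32$. Its expected regret is $\gtrsim m$.

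Finally, take the arms $\pm e_1$, zero intercepts, and all slopes equal to $e_1/\sqrt T$ or all equal to $-e_1/\sqrt T$. The two instances have opposite best arms, gaps of order $T^{-1/2}$, and total Kullback–Leibler divergence $O(1)$. The two-point method gives regret $\gtrsim\sqrt T$, which also covers the case $n=1$. ∎

## 5 EXTENSION TO SINGLE-INDEX BANDITS

**Problem Setting.** The ordinal model is a single-index model whose link need not be monotone. Now allow any mean $\varphi(\theta\cdot x)$, where both $\theta\in\mathcal B^d$ and the 1-Lipschitz link $\varphi:\mathbb R\to[0,1]$ are unknown. Rewards remain Bernoulli, and the finite arm set remains arbitrary.

A known direction would give the rate $T^{2/3}$. Ignoring the index structure gives the Lipschitz bandit rate $T^{(d+1)/(d+2)}$. For $d\ge2$, the truth lies strictly between them.

**Theorem 3.** The minimax regret of this problem is $T^{(d+3)/(d+5)+o(1)}$.

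*Proof.* Let $\gamma=T^{-2/(d+5)}$ and $n=N_d^{\rm ord}(\gamma)$. By Theorem 1, both $\gamma T$ and $\sqrt{nT}$ equal $T^{(d+3)/(d+5)+o(1)}$.

For the upper bound, take a $\gamma$-net of $\mathcal X$ and a $\gamma$-net of $\mathcal B^d$, each of size $O(\gamma^{-d})$. On their product, draw an arc $(x',\theta')\to(x,\theta)$ if $|\theta\cdot(x'-x)|<\gamma$. A family with no arcs besides loops has at most $n$ members.

Lemma 5 yields $O(n\log T)$ arms. For every $\theta\in\mathcal B^d$ and $x\in\mathcal X$, one of them, $x'$, satisfies $|\theta\cdot(x'-x)|\le4\gamma$. Running UCB on these arms gives regret $O(\sqrt{nT}\log T+\gamma T)$.

For the lower bound, use the $n$ isolated points as arms, with unit normals $v_k$. For any $\epsilon\le\min\{\gamma,1/4\}$, the mean
$$\tfrac12+\big(\epsilon-|v_k\cdot(x-x_k)|\big)_+$$
is admissible. It equals $\frac12+\epsilon$ at $x_k$ and $\frac12$ at every other arm. These are the instances of Auer et al. (2002), on which every algorithm has regret $\gtrsim\epsilon T$ if $\epsilon\le c\sqrt{n/T}$ for a small absolute constant $c$. The regret is therefore $\gtrsim\min\{\gamma T,\sqrt{nT}\}$. ∎

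## 6 CONCLUSION

In fixed dimension, the burn-in of an MNL bandit with click feedback is polynomial in $S$ and equals an isolation number, up to logarithms. A second ordered way of declining multiplies the logistic burn-in by $S^{1+o(1)}$. The hardest arm sets we exhibit come from algebraic number fields.

The exponent of $N_{d,K}$ remains open for $d\ge3$ and $2\le K\le d$. Changing arm sets and general reward vectors are also open.

## A FURTHER RELATED WORK

**Incidence Geometry.** The comparison of incidence counts across scales goes back to Roth (1972). It is known as the high–low method after Guth et al. (2019), and Lemma 4 is an inequality of this type. Cohen et al. (2025) introduced the phase-space rescaling and the use of branching functions for this problem, and proved the upper bound in Theorem 1(a) for $d=2$. The steps specific to our proof are the choice of base point in Lemma 2, the bootstrap leading to (3), and the treatment of rays.

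**Hard Logistic Instances.** Dong et al. (2019) used isolated arms and Turán's theorem to study logistic bandits through their fragility dimension. Definition 1 is a version with a margin and several outcomes. Bakhtiari et al. (2025) give eluder dimension lower bounds that are exponential in $\min\{S,d\}$.

**Halving with Certificates.** Algorithm 1 adapts the membership-query strategy of Hegedűs (1995) to noisy rewards and regret.

## B PROOFS OF SUPPORTING RESULTS

### B.1 Proof of Proposition 1

The points of an isolated family are $\gamma$-separated, so $N_{d,K}(\gamma)\lesssim\gamma^{-d}$. The unit vertices $v_j$ of a centered regular simplex satisfy $\max_jv_j\cdot w\ge\|w\|/d$. So when $K>d$, every $d\gamma$-separated set is isolated.

For $K=1$ we use an argument of Dudley (1974). Normalize each $v_k$ to unit length. Adding the constraints for $(i,k)$ and $(k,i)$ gives $(v_k-v_i)\cdot(x_i-x_k)\ge2\gamma$. The points $x_k-v_k$ are therefore $\sqrt{8\gamma}$-separated. They lie on the boundary of the convex body $\operatorname{conv}\{x_i\}+\mathcal B^d\subset2\mathcal B^d$, so there are $O(\gamma^{-(d-1)/2})$ of them.

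For the remaining lower bounds, we show that for small $\gamma$,
$$N_{d,K}(\gamma)\gtrsim\gamma^{-(d-1)/2}\,N_{d-1,K-1}(\sqrt\gamma),$$
where $N=1$ if either index is zero.

Take $\gtrsim\gamma^{-(d-1)/2}$ unit vectors $c$ that are $8\sqrt\gamma$-separated. In each hyperplane $c/2+c^\perp$, place an isolated family with parameters $(d-1,K-1,\sqrt\gamma)$, shrunk by the factor $\sqrt\gamma$ about $c/2$. Give its members the additional vector $-c$.

Pairs within one copy have margin $\gamma$. For $x$ in the copy at $c$ and $x'$ in the copy at $c'\ne c$,
$$-c\cdot(x'-x)\ge\tfrac14\|c-c'\|^2-\sqrt\gamma\,\|c-c'\|\ge\gamma.$$
This proves the recursion. Iterating it gives the exponent $\sum_{j\le\min\{K,d\}}(d-j)2^{-j}$. This equals $(d-1)/2$ for $K=1$ and is always at least $(1-2^{-K})d-2$. ∎

### B.2 Proof of Lemma 6

We use two known facts.

**Fact 1** (Alon et al., 2005). Any finite multisets $U,V\subset\mathbb R^m$ have subsets $U',V'$, each of relative size at least $2^{-m-1}$, such that $u\cdot v\ge0$ throughout $U'\times V'$ or $u\cdot v<0$ throughout $U'\times V'$.

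**Fact 2** (Elliptical potential count lemma; see Lee et al., 2024a). Let $\phi_k\in\mathcal B^m$ and $V_k=\lambda I+\sum_{i<k}\phi_i\phi_i^\top$. At most $\frac{2m}{\log2}\log(1+\frac1{\lambda\log2})$ indices $k$ satisfy $\|\phi_k\|_{V_k^{-1}}>1$.

Fact 2 has the following consequence. Suppose a sequence satisfies
$$\|w_k\|\le W,\qquad|w_k\cdot\phi_k|\ge1,\qquad|w_k\cdot\phi_i|\le\delta\quad(i<k).\tag{6}$$
Take $\lambda=1/(4W^2)$. For $k\le1/(2\delta^2)$ we have $\|w_k\|_{V_k}^2\le3/4$, and so $\|\phi_k\|_{V_k^{-1}}>1$. Hence, if $\delta^{-2}$ exceeds a large constant times $m\log(2+W)$, the sequence has length $O(m\log(2+W))$.

**Passing to Odds.** Let $\ell_{kj}$ be the logits of $f_k$. Put $G_k=\sum_je^{\ell_{kj}}=1/f_k-1$, $G=1/c-1$, and $\eta=\Delta/c^2\ge1/T$. The hypotheses give
$$|G-G_k(x_i)|\le2\eta/L\quad(i\ne k),\qquad G-G_k(x_k)\ge\eta/2 .$$
They also give $\ell_{kj}(x_i)\le\log(2T)\le\Lambda$ for all $i,j,k$. For large $C_0$ we have $Ke^{-\Lambda}\le\eta/L$.

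**Fixing the Relevant Outcomes.** Color the ordered pair $(i,k)$ by the set $\{j:\ell_{kj}(x_i)\ge-\Lambda\}$. Split the indices into two halves and apply Fact 1 in $\mathbb R^{d+1}$ once for each $j$. This yields disjoint sets $U',V'$, each a constant fraction of the indices, such that $U'\times V'$ has a single color. Recursing inside both sets produces a complete binary tree of depth $q\ge c'\log n-1$, for a constant $c'>0$.

At a node, let $s_J$ be the greatest length of a sequence of its indices in which every (earlier, later) pair has color $J$. Each $s_J$ is at least the geometric mean of its values at the two children. For the color of the split, concatenation gives at least twice that mean. Hence $\prod_Js_J\ge2^q$ at the root.

Some color $J$ thus has a sequence of length at least $2^{q/2^K}$. It suffices to bound this length by $\Lambda^{O(1)}$. Relabel the sequence in increasing order.

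**Indices with a Very Negative Logit.** Fix $j\in J$ and consider the indices $k$ with $\ell_{kj}(x_k)<-\Lambda^2$. For $i<k$ we have $|\ell_{kj}(x_i)|\le\Lambda$. The affine functions $\ell_{kj}/\Lambda^2$ satisfy (6) with $\phi_k=(x_k,1)/\sqrt2$, $W=2S$ and $\delta=1/\Lambda$. There are therefore $O(\Lambda)$ such indices.

**The Remaining Indices.** For these, all the values $\ell_{kj}(x_i)$ with $i\le k$ and $j\in J$ lie in $[-\Lambda^2,\Lambda]$. On this interval, the Taylor polynomial $\pi$ of degree $\lceil9\Lambda^2\rceil$ approximates the exponential within $e^{-\Lambda}$. Define
$$P_k(x)=G-\sum_{j\in J}\pi(\ell_{kj}(x)).$$

For $i<k$, each omitted exponential is below $e^{-\Lambda}$, so $|P_k(x_i)|\le3\eta/L$. At $x_k$, omitting positive terms can only help, so $P_k(x_k)\ge\eta/2-Ke^{-\Lambda}\ge\eta/3$.

Write $3P_k/\eta$ as a linear function of the $m=O(\Lambda^{2d})$ monomials in $x$, each divided by $\sqrt m$. Then (6) holds with $\log(2+W)=O(\Lambda^3)$ and $\delta=9/L$. Since $L^2=\Lambda^{2d+4}$ and $C_0$ is large, there are $O(\Lambda^{2d+3})$ such indices. ∎
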